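\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newcommand\RR{\mathbb{R}}
\newcommand\TT{\mathbb{T}}
\newcommand\DD{\mathbb{D}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\En{\mathcal{E}}
\newcommand\cU{\mathcal{U}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A strong Szeg\H{o} theorem for biorthogonal ensembles and the Loewner energy of the interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the constant term in the free energy of biorthogonal ensembles with interaction $\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|$ and reference measure $|g'|^{1/2}dx$. On the circle, let $g$ be quasisymmetric, let $g$ and $g^{-1}$ be absolutely continuous, and suppose that the logarithm of the equilibrium density is in $H^{1/2}$. The constant term is then $-1/24$ times the Loewner energy of the curve obtained by conformal welding of $g$. It does not depend on the potential, and it is finite if and only if $\log|g'|\in H^{1/2}$. Without potential, the variational problem is solved explicitly by the welding whenever the curve is starlike. On the line, for analytic one-cut regular models with two soft edges, we obtain a closed formula in which a Loewner energy appears with coefficient $-1/48$.
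\end{abstract}

\section{Introduction and results}

This note identifies the constant term in the free energy of a biorthogonal ensemble with a conformal invariant of its interaction. These ensembles go back to Muttalib \cite{Mut} and Borodin \cite{Bor}. They are particle systems with repulsion $\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|$. The choices $g(x)=x^\theta$ and $g=\log$ describe the squared singular values of the triangular matrices of Cheliotis \cite{Che}. Extending \cite{ESS}, Butez \cite{But} proved a large deviations principle for every $C^1$ function $g$ with positive derivative; see also \cite{BLTW}.

Once $g$ is arbitrary, the partition function becomes a function of a diffeomorphism. What does it record about this diffeomorphism? Is $C^1$ still the right class beyond the order $n^2$? We answer both questions through conformal welding.

Let $X$ be the unit circle $\TT$ with normalized arclength $dx$, or an open interval with Lebesgue measure $dx$. For a potential $V$ and a test function $F$, we set
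\begin{equation}\label{Z}
Z_n(F)=\frac1{n!}\int_{X^n}\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|\prod_{i=1}^n e^{-nV(x_i)+F(x_i)}|g'(x_i)|^{1/2}dx_i .
\end{equation}
The factor $|g'|^{1/2}$ gives symmetric roles to $g$ and $g^{-1}$. The weights $x^c\,dx$ of \cite{But} correspond to $F=c\log x-\frac12\log g'$.

Write $U^\nu(x)=-\int\log|x-y|\,d\nu(y)$ and $\En(\nu)=\int U^\nu d\nu$. The equilibrium measure $\mu$ is the probability measure which minimizes the functional of \cite{But},
\[
I(\nu)=\tfrac12\En(\nu)+\tfrac12\En(g_*\nu)+\int V\,d\nu .
\]
We also set
\[
\Sigma(F)=\sup_\nu\Big\{\int F\,d\nu-\tfrac12\En(\nu)-\tfrac12\En(g_*\nu)\Big\},
\]
where $\nu$ runs over signed measures on the support of $\mu$ with mass zero and bounded density. On the circle, $H^{1/2}$ is the space of real functions with $\|F\|^2=\sum_k|k||\hat F(k)|^2<\infty$, and $D_n(\omega)$ is the $n\times n$ Toeplitz determinant with symbol $\omega$.

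\begin{definition}[Loewner energy]
An orientation preserving homeomorphism $g$ of $\TT$ is \emph{admissible} if it is quasisymmetric and if $g$ and $g^{-1}$ are absolutely continuous. By conformal welding there are then a quasicircle $\Gamma$ and conformal maps $f,h$, from $\DD$ and $\DD^*=\{|z|>1\}$ onto its two sides, such that
\[
f(0)=0,\qquad h(\infty)=\infty,\qquad f=h\circ g\ \text{ on }\TT .
\]
The \emph{electrical thickness} (a term of Kenyon and Wilson, see \cite{SSW}) and the \emph{Loewner energy} \cite{TT,Wang} are
\[
\vartheta(g)=\log\Big|\frac{h'(\infty)}{f'(0)}\Big|,\qquad
I^L(g)=\frac1\pi\int_\DD\Big|\frac{f''}{f'}\Big|^2+\frac1\pi\int_{\DD^*}\Big|\frac{h''}{h'}\Big|^2-4\vartheta(g).
\]
\end{definition}

Every $C^1$ diffeomorphism is admissible. We say that $g$ is \emph{Weil--Petersson} if it is admissible and $I^L(g)<\infty$. By \cite{Shen}, this holds if and only if $g$ is absolutely continuous and $\log|g'|\in H^{1/2}$.

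\begin{theorem}[Strong Szeg\H{o} theorem on the circle]\label{circle}
Let $g$ be admissible and $V$ continuous on $\TT$. Assume that $\mu=\rho\,dx$ with $\rho>0$ almost everywhere, and set
\[
\tau_n(\mu)=e^{-n^2\En(\mu)}D_n\big(e^{2nU^\mu}\big).
\]
Then $0<\tau_n(\mu)\le1$, and for every $F\in H^{1/2}$,
\begin{equation}\label{main}
Z_n(F)\exp\Big(n^2I(\mu)-n\int F\,d\mu-\Sigma(F)\Big)=e^{-I^L(g)/24}\,\tau_n(\mu)+o(1).
\end{equation}
If moreover $\log\rho\in H^{1/2}$, then $\tau_n(\mu)\to1$. In that case the left side converges to $e^{-I^L(g)/24}$, which is positive if and only if $\log|g'|\in H^{1/2}$.
\end{theorem}

\begin{remark}[Assumptions on $g$ and $\rho$]
The class $C^1$ does not guarantee a finite constant term: take $\log|g'|=c+\sum_k2^{-k/2}\cos(2^k\theta)$.

The factor $\tau_n$ cannot be omitted in general. The density $\rho=1+\cos\theta$ arises for any $g$ by choosing $V=-U^\mu-U^{g_*\mu}\circ g$. Then $\tau_n=e^{-n^2/4}D_n(e^{n\cos\theta})$, which tends to the value at $0$ of the GUE Tracy--Widom distribution function \cite{BDJ}.
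\end{remark}

For $g=\mathrm{id}$ and $V=0$, Theorem \ref{circle} is the sharp strong Szeg\H{o} theorem of Ibragimov \cite{Ibr}. The case of $g=\mathrm{id}$ with analytic $V$ is treated in \cite{BCL}. For analytic interactions on the line, Borot, Guionnet and Kozlowski \cite{BGK} proved that an expansion of the free energy exists, without a geometric identification of its constant term.

The Loewner energy is known to govern the Coulomb gas on a given curve or domain \cite{Joh22,WZ,CJ,JV,CJV,JW}. In \eqref{Z} no curve is given: it is produced by the interaction. Determinantal formulas for $I^L$ in terms of the welding are due to Takhtajan and Teo \cite{TT}, Fan, Viklund and Wang \cite{FVW}, and Martino and Wang \cite{MW}. To our knowledge they have not been connected with biorthogonal ensembles. Our method is to write $Z_n$ as the overlap of two determinantal processes with the same equilibrium measure, and to compare them in Hilbert--Schmidt norm. This is what allows us to reach the exact regularity threshold.

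Without potential, the welding curve also gives the leading order.

\begin{corollary}[Variational problem and starlike curves]\label{star}
Let $g$ be admissible and $V=0$.
\begin{enumerate}
\item For every $n$ we have $Z_n(0)\le e^{-n^2\vartheta(g)/4}$.
\item We have $\min I\ge\vartheta(g)/4$, with equality if and only if $f(\DD)$ is starlike with respect to $0$. In that case $\mu=\frac1{2\pi}d\arg f$.
\item If $\Gamma=\{r(\phi)e^{i\phi}\}$ for a positive Lipschitz function $r$, then
\[
\lim_{n\to\infty}e^{n^2\vartheta(g)/4}Z_n(0)=e^{-I^L(g)/24}\in[0,1].
\]
\end{enumerate}
\end{corollary}

We now return to the line. Let $g$ be $C^1$ on an open interval $X$, with $g'>0$, and let $V,F$ be continuous on $X$. We call the model \emph{one-cut regular} if $\mu=\psi(x)\sqrt{(x-a)(b-x)}\,dx$ on some $[a,b]\subset X$ and the following conditions hold.
\begin{itemize}
\item The functions $g,V,F,\psi$ are real analytic near $[a,b]$, and $\psi>0$ on $[a,b]$.
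\item For some constant $\ell$, the function $\eta=V+U^\mu+U^{g_*\mu}\circ g-\ell$ vanishes on $[a,b]$ and has a positive infimum outside each neighborhood of $[a,b]$.
\item $\int_Xe^{F-n\eta}\sqrt{g'}\,dx<\infty$ for some $n$.
\end{itemize}
The measure $g_*\mu$ then has the same form as $\mu$. For such a measure we put
\[
\kappa(\mu)=\frac{\pi^2}{64}(b-a)^4\psi(a)\psi(b).
\]
An increasing analytic diffeomorphism $T:[a,b]\to[a',b']$ has a \emph{double} $\hat T$. It is the odd analytic diffeomorphism of $\RR/2\pi\mathbb Z\simeq\TT$ which preserves $[0,\pi]$ and satisfies
\[
T\Big(\frac{a+b}2+\frac{b-a}2\cos\theta\Big)=\frac{a'+b'}2+\frac{b'-a'}2\cos\hat T(\theta).
\]

\begin{theorem}[Constant term on the line]\label{line}
For a one-cut regular model, let $\hat g$ be the double of $g|_{[a,b]}$. Then, with $\zeta$ the Riemann zeta function,
\begin{align*}
\log Z_n(F)={}&-n^2I(\mu)+n\Big(\log2\pi+\int F\,d\mu\Big)-\frac{\log n}{12}+\zeta'(-1)+\Sigma(F)\\
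&-\frac1{48}\Big(I^L(\hat g)+\log\kappa(\mu)+\log\kappa(g_*\mu)\Big)+o(1).
\end{align*}
\end{theorem}

For $g=\mathrm{id}$ this is the genus one formula of \cite{ACKM}. The theorem can also be read backwards, to compute the Loewner energy of the interaction behind the Dykema--Haagerup distribution.

\begin{corollary}[The logarithmic interaction]\label{logcor}
Let $t>0$, $s_0=\sqrt{t+t^2/4}$ and $r=s_0+\log\frac{s_0+t/2}{s_0-t/2}$. If $g=\log$ on an interval $[a,b]$ with $\log(b/a)=2r$, then
\[
I^L(\hat g)=2t+\log\frac{16\,t^3(t+4)}{r^3\sinh^3r}.
\]
\end{corollary}

We prove the two theorems first, and the two corollaries afterwards.

\section{Proof of the theorem on the circle}

After some preliminaries, the proof has five steps.

\smallskip\noindent
Step 1: reduction to a Hellinger affinity.\\
Step 2: a perturbation lemma for Hankel operators.\\
Step 3: the limit is zero outside the Weil--Petersson class.\\
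Step 4: the affinity converges to a Fredholm determinant.\\
Step 5: identification of this determinant.

\subsection{Study of the quadratic forms}

Write $g(e^{i\theta})=e^{i\varphi(\theta)}$. On the real Hilbert space $H^{1/2}/\RR$, let $J\psi=\tilde\psi$ be the conjugate function, and set
\[
C\psi=\psi\circ g^{-1},\qquad M=C^*C .
\]
On the complex space $L^2(\TT)$, let $P$ be the projection onto the Hardy space $H^2$, and $P^\perp=1-P$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For a unimodular function $w$, put
\[
H_w=P^\perp wP,\qquad \tau(w)=\det(1-H_w^*H_w).
\]
We have $\|H_w\|_2^2=\sum_{k\ge1}k|\hat w(-k)|^2$. When this is finite,
\begin{equation}\label{taubound}
0\le\tau(w)\le\min\big(e^{-\|H_w\|_2^2},\,1-\|H_w\|_{\rm op}^2\big).
\end{equation}
We use four known results.

\smallskip\noindent\textbf{(K1)} The operator $C$ is bounded and invertible, and $C^*JC=J$ \cite{NS}. Consequently $M^{-1}=J^{-1}MJ$, and the antilinear part $Y=\frac12(C+JCJ)$ satisfies $4Y^*Y=M+M^{-1}-2$.

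\smallskip\noindent\textbf{(K2)} We have $I^L(g^{-1})=I^L(g)$. The map $g$ is Weil--Petersson if and only if $Y$ is Hilbert--Schmidt, and then $I^L(g)=6\log\det(1+Y^*Y)$. This is \cite[Proposition 1.9]{FVW}, which comes from \cite{TT}; our real determinant is the square of their complex one. By (K1), it follows that $g$ is Weil--Petersson if and only if $M-1$ is Hilbert--Schmidt, and then
\begin{equation}\label{boson}
\prod_{\lambda}\frac{1+\lambda}{2\sqrt\lambda}=e^{I^L(g)/12},
\end{equation}
where $\lambda$ runs over the eigenvalues of $M$, with multiplicity.

\smallskip\noindent\textbf{(K3)} The Weil--Petersson maps, normalized by post-composition with M\"obius maps, form a topological group on which $I^L$ is continuous \cite{TT}. Its topology is that of $\log|g'|$ in $H^{1/2}$ \cite{Shen}. By smoothing $\log|g'|$, we therefore find for each Weil--Petersson $g$ smooth diffeomorphisms $g^{(k)}$ whose lifts converge to $\varphi$ in $W^{1,1}$, and such that
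\[
I^L(g^{(k)})\to I^L(g),\qquad I^L\big(g^{(k)}\circ (g^{(l)})^{-1}\big)\to0\quad(k,l\to\infty).
\]

\noindent\textbf{(K4)} For $\Psi\in H^{1/2}$, the Geronimo--Case--Borodin--Okounkov formula \cite{GC,BO} reads
\[
D_n(e^\Psi)=\exp\big(n\hat\Psi(0)+\tfrac12\|\Psi\|^2\big)\,\tau(z^ne^{i\tilde\Psi}).
\]
It extends from smooth $\Psi$ to $H^{1/2}$ because $e^\Psi\in L^1$ and $e^{i\tilde\Psi}\in H^{1/2}+iH^{1/2}$ depend continuously on $\Psi$.

\smallskip
Let $\nu$ be a probability measure of finite energy. The Fourier coefficients of $U^\nu$ are $\hat\nu(k)/2|k|$ for $k\ne0$, and $0$ for $k=0$. Hence
\begin{equation}\label{fourier}
\|2U^\nu\|^2=2\En(\nu),\quad
\langle2U^\nu,\psi\rangle=\int\psi\,d\nu-\hat\psi(0),\quad
\theta+2\widetilde{U^\nu}(\theta)=2\pi\nu([0,\theta])+\text{const}.
\end{equation}
The second identity holds for $\psi\in H^{1/2}$ if $\psi$ is continuous or $\nu$ is absolutely continuous. With $u_\nu(e^{i\theta})=e^{2\pi i\nu([0,\theta])}$, formula (K4) becomes
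\begin{equation}\label{BO}
D_n(e^{2nU^\nu+\psi})=\exp\Big(n^2\En(\nu)+n\int\psi\,d\nu+\tfrac12\|\psi\|^2\Big)\,\tau(u_\nu^ne^{i\tilde\psi}).
\end{equation}
In particular $\tau_n(\mu)=\tau(u^n)\in(0,1]$, where $u=u_\mu$.

\begin{lemma}\label{split}
For $F\in H^{1/2}$ there exist $F_1,F_2\in H^{1/2}$ such that $F_1+F_2\circ g=2F$, the difference $\tilde F_1-\tilde F_2\circ g$ is constant, and $\Sigma(F)=\frac14(\|F_1\|^2+\|F_2\|^2)$.
\end{lemma}

\begin{proof}
Write a measure of mass zero as $\nu=d\chi/2\pi$. Then
\begin{equation}\label{counting}
\int F\,d\nu=\langle\tilde F,\chi\rangle,\qquad \En(\nu)=\tfrac12\|\chi\|^2,\qquad \En(g_*\nu)=\tfrac12\langle\chi,M\chi\rangle .
\end{equation}
Thus $\Sigma(F)=\frac14\langle\chi_0,(1+M)\chi_0\rangle$, where $\chi_0=2(1+M)^{-1}\tilde F$. Take $F_1=J^{-1}\chi_0$ and $F_2=J^{-1}C\chi_0$. By (K1), $F_2\circ g=C^{-1}J^{-1}C\chi_0=J^{-1}M\chi_0$. So $F_1+F_2\circ g=2F$ once the additive constants are adjusted. The other two properties follow from the definitions.
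\end{proof}

\subsection*{First step: reduction to a Hellinger affinity}

Quasisymmetric maps are H\"older, so $\min I<\infty$. Varying the density of $\mu$ shows that $U^\mu+U^{g_*\mu}\circ g+V$ equals a constant $\ell$ almost everywhere for $\mu$, hence for $dx$. Integrating against $\mu$ gives
\begin{equation}\label{ell}
\ell=I(\mu)+\tfrac12\En(\mu)+\tfrac12\En(g_*\mu).
\end{equation}
Set $g_1=\mathrm{id}$, $g_2=g$, $\mu_j=(g_j)_*\mu$ and $\Psi_j=2nU^{\mu_j}+F_j$. Then
\[
-nV+F=\tfrac12(\Psi_1+\Psi_2\circ g)-n\ell .
\]
Let $\Delta$ be the Vandermonde determinant, and let $\PP_j$ be the probability on $\TT^n$ with density
\[
\frac1{n!\,D_n(e^{\Psi_j})}\,|\Delta(g_j(z))|^2\prod_ie^{\Psi_j(g_j(z_i))}|g_j'(z_i)| .
\]
Let $A_n=\int\sqrt{d\PP_1d\PP_2}\le1$ be their Hellinger affinity. By the definition of $Z_n$,
\[
e^{n^2\ell}Z_n(F)=\sqrt{D_n(e^{\Psi_1})D_n(e^{\Psi_2})}\;A_n .
\]
By \eqref{fourier} and Lemma \ref{split}, the phases of the two problems agree:
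\begin{equation}\label{phase}
\big(n\theta+\tilde\Psi_1(\theta)\big)-\big(n\varphi(\theta)+\tilde\Psi_2(\varphi(\theta))\big)\ \text{ is constant.}
\end{equation}
Put $w_n=u^ne^{i\tilde F_1}$ and $w_n'=w_n\circ g^{-1}$, and call $R_n$ the left side of \eqref{main}. Then \eqref{BO}, \eqref{ell} and Lemma \ref{split} give the exact identity
\begin{equation}\label{exact}
R_n=\sqrt{\tau(w_n)\tau(w_n')}\;A_n .
\end{equation}

Finally, for $\phi\in L^1$, the measure $u_*(\phi\,dx)$ is absolutely continuous with respect to $u_*\mu=dx$, because $\rho>0$. By the Riemann--Lebesgue lemma, $u^n$ and $w_n$ tend weakly to $0$. So does $w_n'$, since $g$ preserves null sets in both directions.

\subsection*{Second step: perturbation of Hankel operators}

\begin{lemma}\label{hankel}
Let $(v_n)$ be unimodular functions tending weakly to $0$, with $\sup_n\|H_{v_n}\|_2<\infty$. If $Q,Q'$ are orthogonal projections such that $Q-P$ and $Q'-P$ are Hilbert--Schmidt, then
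\[
\|Q^\perp v_nQ'-H_{v_n}\|_2\to0 .
\]
In particular, $\tau(v_ne^{i\psi})-\tau(v_n)\to0$ for every $\psi\in H^{1/2}$.
\end{lemma}

\begin{proof}
Each Fourier coefficient of $v_n$ tends to $0$, and $\sum_{k\ge1}k|\hat v_n(-k)|^2$ is bounded. Hence $\sum_{k\le j}|\hat v_n(k)|^2\to0$ for every $j$. Testing on monomials, we see that the operators $P^\perp v_n$ and $P\bar v_n$ tend strongly to $0$. Multiplication by $v_n$ tends weakly to $0$. Therefore each term on the right of
\[
Q^\perp v_nQ'-P^\perp v_nP=P^\perp v_n(Q'-P)+(P-Q)v_nP+(P-Q)v_n(Q'-P)
\]
tends to $0$ in Hilbert--Schmidt norm.

For the last claim take $Q=P$ and $Q'=e^{i\psi}Pe^{-i\psi}$. Then $Q'-P$ is Hilbert--Schmidt, and $P^\perp v_nQ'=H_{v_ne^{i\psi}}e^{-i\psi}$. We conclude because Fredholm determinants are Lipschitz on bounded sets for the trace norm.
\end{proof}

\subsection*{Third step: outside the Weil--Petersson class}

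Suppose that $R_n\ge c>0$ along a subsequence. We show that $g$ is Weil--Petersson, which proves \eqref{main} when $I^L(g)=\infty$.

Along this subsequence, \eqref{exact} gives $A_n\ge c$ and $\tau(w_n),\tau(w_n')\ge c^2$. By \eqref{taubound}, Lemma \ref{hankel} applies to both $w_n$ and $w_n'$. Let $\nu_n=\sum_i\delta_{z_i}-n\mu$. For a real trigonometric polynomial $\psi$, put $\psi_j=\psi\circ g_j^{-1}$. By \eqref{BO} and the lemma,
\[
\EE_j\,e^{\nu_n(\psi)}=e^{-n\int\psi\,d\mu}\,\frac{D_n(e^{\Psi_j+\psi_j})}{D_n(e^{\Psi_j})}\longrightarrow\exp\big(\langle F_j,\psi_j\rangle+\tfrac12\|\psi_j\|^2\big).
\]
Let $E$ be a finite dimensional space of such polynomials, modulo constants. Under $\PP_1$ and $\PP_2$, the vector $\nu_n|_E$ thus converges to Gaussian laws with densities $p_1,p_2$. Their covariances are the identity and the compression $M_E$ of $M$.

For every continuous $\phi$, bounded above and below by positive constants,
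\[
2A_n\le\EE_1\phi(\nu_n|_E)+\EE_2\phi(\nu_n|_E)^{-1}.
\]
Let $n\to\infty$, and take for $\phi$ truncations of $\sqrt{p_2/p_1}$. We obtain
\[
c\le\int\sqrt{p_1p_2}\le\prod_{\lambda\in\operatorname{spec}M_E}\Big(\frac{2\sqrt\lambda}{1+\lambda}\Big)^{1/2}.
\]
The last expression is the affinity of the centered Gaussians; a difference of means only lowers it. By (K1), all these $\lambda$ lie in a fixed compact subset of $(0,\infty)$. Hence $\sum(\lambda-1)^2$ is bounded independently of $E$. So $M-1$ is Hilbert--Schmidt, and (K2) applies.

\subsection*{Fourth step: the limit of the affinity}

Define a unitary operator on $L^2(\TT)$, and its associated projection, by
\[
\cU\phi=e^{i(\varphi-\theta)/2}\sqrt{\varphi'}\;\phi\circ g,\qquad Q=\cU P\cU^*,\qquad K=P-Q .
\]
Note that $\cU H_{w_n'}\cU^*=Q^\perp w_nQ$.

\begin{lemma}\label{fermion}
If $K$ is Hilbert--Schmidt, then $R_n=\det(1-K^2)^{1/2}\,\tau(u^n)+o(1)$.
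\end{lemma}

\begin{proof}
\emph{Two subspaces.} Let $O_j=\exp\frac12(\Psi_j+i\tilde\Psi_j)$, so that $O_j^{\pm1}\in H^2$. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$, and set
\[
W_1=O_1\mathcal P_n,\qquad W_2=\cU(O_2\mathcal P_n).
\]
The bases $O_1z^k$ and $\cU(O_2z^l)$ have Gram determinants $D_n(e^{\Psi_1})$ and $D_n(e^{\Psi_2})$. Apply Andr\'eief's formula to $\det\langle O_1z^k,\cU(O_2z^l)\rangle$. Since $g$ preserves cyclic order,
\[
\Delta(z)\overline{\Delta(g(z))}=|\Delta(z)\Delta(g(z))|\prod_ie^{i(n-1)(\theta_i-\varphi(\theta_i))/2}.
\]
By \eqref{phase}, the integrand then has constant argument. Hence $A_n$ is the product of the cosines of the principal angles between $W_1$ and $W_2$. If $\Pi_1,\Pi_2$ are the orthogonal projections onto these spaces, the nonzero eigenvalues of $\Pi_1-\Pi_2$ are plus and minus the sines of the angles. So
\begin{equation}\label{angles}
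A_n^4=\det\big(1-(\Pi_1-\Pi_2)^2\big).
\end{equation}

Next we claim that
\begin{equation}\label{kernels}
W_1=\ran P\cap w_n\ker P,\qquad W_2=\ran Q\cap w_n\ker Q .
\end{equation}
Indeed, $w_n$ is a constant multiple of $z^nO_1/\bar O_1$, which gives the inclusion of $W_1$. Conversely, suppose that $\alpha=z^n(O_1/\bar O_1)\,\overline{z\beta}$ with $\alpha,\beta\in H^2$. Then $\alpha/O_1=z^{n-1}\overline{\beta/O_1}$, and both quotients are in $H^1$. This forces $\alpha/O_1\in\mathcal P_n$. The same argument for $O_2$, transported by $\cU$, gives $W_2$.

\emph{Subsequences.} It suffices to find, inside any subsequence, a further subsequence on which the claim holds. If $\tau(u^n)$ and $\tau(w_n)$ both tend to $0$, we conclude by \eqref{exact}. Otherwise we may assume that one of them is bounded below. By \eqref{taubound} and Lemma \ref{hankel}, their difference tends to $0$, so both are bounded below. Lemma \ref{hankel} with $Q'=Q$ then gives
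\begin{equation}\label{close}
\|Q^\perp w_nQ-P^\perp w_nP\|_2\to0,\qquad \tau(w_n')=\tau(w_n)+o(1)=\tau(u^n)+o(1).
\end{equation}
It remains to prove that $A_n\to\det(1-K^2)^{1/2}$ along this subsequence.

\emph{A formula for the projections.} Put $P_n=w_nP\bar w_n$ and $H=P^\perp P_n=H_{w_n}\bar w_n$. By \eqref{taubound}, $\|H\|_{\rm op}\le1-\delta$ with $\delta>0$ independent of $n$. Let $T=PP_n=(1-H)P_n$. By \eqref{kernels}, $W_1=\ran P\ominus\ran T$. Since $T^*T=P_n-H^*H$, the projection onto $\ran T$ is $T(1-H^*H)^{-1}T^*$. Using $H(1-P_n)=0$, we obtain
\[
\Pi_1=P-P_n+\Phi(H),\qquad \Phi(H)=1-(1-H)(1-H^*H)^{-1}(1-H^*).
\]
The same formula holds for $\Pi_2$, with $Q$ in place of $P$. The map $\Phi$ is Lipschitz for $\|\cdot\|_2$ on each set $\{\|H\|_{\rm op}\le1-\delta\}$. So \eqref{close} yields
\[
\|(\Pi_1-\Pi_2)-(K-K_n)\|_2\to0,\qquad K_n=w_nK\bar w_n .
\]
As $K$ is Hilbert--Schmidt and $w_n\to0$ weakly, $KK_n$ and $K_nK$ tend to $0$ in trace norm. Therefore
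\[
1-(\Pi_1-\Pi_2)^2=(1-K^2)(1-K_n^2)+o(1)
\]
in trace norm. By \eqref{angles}, $A_n^4\to\det(1-K^2)^2$.
\end{proof}

\subsection*{Last step: identification of the determinant}

A closely related fermionic formula was obtained by Martino and Wang \cite[Theorem 3.14]{MW}. We derive the version that we need from Lemma \ref{fermion}.

\begin{lemma}\label{value}
If $g$ is Weil--Petersson, then $K$ is Hilbert--Schmidt and $\det(1-K^2)=e^{-I^L(g)/12}$.
\end{lemma}

\begin{proof}
First let $g$ be a smooth diffeomorphism. The kernel of $K$ has modulus
\[
\frac12\bigg|\frac1{\sin\frac{\theta-t}2}-\frac{\sqrt{\varphi'(\theta)\varphi'(t)}}{\sin\frac{\varphi(\theta)-\varphi(t)}2}\bigg|,
\]
which is bounded. So $K$ is Hilbert--Schmidt.

Choose $F=0$ and $V=-U^{g_*dx}\circ g$. Then $\mu=dx$, $\tau(u^n)=1$, and $\PP_1$ is the circular unitary ensemble. By \eqref{BO}, $d\PP_2/d\PP_1=e^{X_n}/\tau(w_n')$, where
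\[
X_n=\iint L\,d\nu_nd\nu_n,\qquad L(z,z')=\log\Big|\frac{g(z)-g(z')}{z-z'}\Big| .
\]
Hence $R_n=\EE_1e^{X_n/2}$ and $\EE_1e^{X_n}\le1$. In particular $e^{X_n/2}$ is uniformly integrable.

By \eqref{counting}, the quadratic form $\iint L\,d\nu d\nu=\En(\nu)-\En(g_*\nu)$ equals $\frac12\langle\chi,(1-M)\chi\rangle$. Its matrix in the orthonormal Fourier basis decreases rapidly, since $L$ is smooth. By \eqref{BO}, the coordinates of $\nu_n$ in this basis are uniformly bounded in $L^2(\PP_1)$, and converge to independent standard Gaussians $\xi=(\xi_k)$. Thus
\[
R_n\to\EE\,e^{\frac14\langle\xi,(1-M)\xi\rangle}=\det\Big(\frac{1+M}2\Big)^{-1/2}=e^{-I^L(g)/24}.
\]
Here we used \eqref{boson}, and $\det M=1$, which follows from (K1). Comparing with Lemma \ref{fermion} proves the smooth case.

For general $g$, take $g^{(k)}$ as in (K3), with operators $Q^{(k)}$. The difference $Q^{(l)}-Q^{(k)}$ is unitarily equivalent to the operator $K$ of $g^{(k)}\circ(g^{(l)})^{-1}$. Since $\|K\|_2^2\le-\log\det(1-K^2)$, the smooth case gives
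\[
\|Q^{(l)}-Q^{(k)}\|_2^2\le\tfrac1{12}I^L\big(g^{(k)}\circ(g^{(l)})^{-1}\big)\to0 .
\]
The convergence in $W^{1,1}$ implies that $Q^{(k)}\to Q$ strongly. Hence $P-Q^{(k)}\to K$ in Hilbert--Schmidt norm, and the identity passes to the limit.
\end{proof}

Lemmas \ref{fermion} and \ref{value} prove \eqref{main} for Weil--Petersson $g$.

Suppose finally that $\log\rho\in H^{1/2}$. Then $u$ is itself a Weil--Petersson homeomorphism. Let $Q$ and $K$ be the operators built from $u$ instead of $g$. The operator $Q^\perp u^nQ$ is unitarily equivalent to $H_{z^n}=0$. By Lemma \ref{value}, $\|H_{u^n}\|_2\le2\|K\|_2<\infty$. Lemma \ref{hankel} now gives $\|H_{u^n}\|_2\to0$, that is, $\tau_n(\mu)\to1$. This completes the proof of Theorem \ref{circle}.\qed

\section{Proof of the theorem on the line}

We keep the notation $g_1=\mathrm{id}$, $g_2=g$ and $\mu_j=(g_j)_*\mu$. Identity \eqref{ell} still holds. We compare two Hermitian models with the Gaussian one, by the change of variables of Shcherbina \cite{Shc}.

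\subsection*{First step: transport to the Gaussian ensemble}

Let $\sigma=\frac2\pi\sqrt{1-s^2}\,ds$ on $[-1,1]$, and $W(s)=2s^2-1-2\log2$. Then $W=-2U^\sigma$ on $[-1,1]$. Let $\PP$ be the Gaussian unitary ensemble with weight $e^{-nW}$. Mehta's integral and the asymptotics of the Barnes function give
\[
\mathcal G_n:=\frac{e^{-n^2\En(\sigma)}}{n!}\int_{\RR^n}\Delta(s)^2\prod_ie^{-nW(s_i)}ds_i\sim(2\pi)^nn^{-1/12}e^{\zeta'(-1)} .
\]

Let $T_j$ be the increasing map which sends $\sigma$ to $\mu_j$, so that $T_2=g\circ T_1$. At each edge, the power $2/3$ of the mass between a point and that edge is an analytic coordinate, for all three measures. Hence the $T_j$ extend to analytic diffeomorphisms near $S=[-1-\varepsilon,1+\varepsilon]$, for small $\varepsilon$. Set
\[
L_j(s,t)=\log\frac{T_j(s)-T_j(t)}{s-t}.
\]
On $S$ we have $U^{\mu_j}\circ T_j=U^\sigma-\int L_j(\cdot,t)\,d\sigma(t)$. So $\eta\circ T_1-2U^\sigma$ is analytic on $S$. It equals $W$ on $[-1,1]$, and therefore on $S$.

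Let $X_0=T_1(S)$. Let $\lambda_j$ be the measure equal to $e^Fg_j'\,dx$ on $X_0$ and to $e^F\sqrt{g'}\,dx$ on $X\setminus X_0$. Define finite measures on $X^n$, for $n$ large, by
\[
dm_j=\frac{e^{-n^2\En(\mu_j)-n\int Fd\mu}}{n!\,\mathcal G_n}\,\Delta(g_j(x))^2\prod_ie^{2nU^{\mu_j}(g_j(x_i))-n\eta(x_i)}d\lambda_j(x_i).
\]
By \eqref{ell},
\begin{equation}\label{affline}
\mathcal G_n^{-1}e^{n^2I(\mu)-n\int Fd\mu}Z_n(F)=\int_{X^n}\sqrt{dm_1dm_2}.
\end{equation}
On $X_0^n$, the substitution $x_i=T_1(s_i)$ turns $dm_j$ into $e^{Y_j}1_{S^n}d\PP$, where
\[
Y_j=\iint L_j\,d\nu_nd\nu_n+\nu_n(F\circ T_1),\qquad\nu_n=\sum_i\delta_{s_i}-n\sigma .
\]

\subsection*{Second step: outliers and uniform integrability}

Under the normalized $m_j$, the law of one particle given the others is proportional to
\[
|q(g_j(x))|^2e^{2nU^{\mu_j}(g_j(x))}e^{-n\eta(x)}d\lambda_j(x),
\]
where $q$ is a polynomial of degree $n-1$. By the maximum principle, $|q|^2e^{2nU^{\mu_j}}$ attains its maximum over $\RR$ on the support of $\mu_j$. This maximum is at most $e^{o(n)}$ times the integral over the support, uniformly in $q$. Indeed, $U^{\mu_j}$ is continuous, and $\sup_B|q|^2\le n^2|B|^{-1}\int_B|q|^2$ on every interval $B$.

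The probability that some particle lies outside $X_0$ is therefore at most
\[
ne^{o(n)}\int_{X\setminus X_0}e^{-n\eta}d\lambda_j\to0 .
\]
By the Cauchy--Schwarz inequality, the right side of \eqref{affline} equals
\begin{equation}\label{gauss}
\EE\big[1_{S^n}e^{(Y_1+Y_2)/2}\big]+o\big(\sqrt{c_1c_2}\big),\qquad c_j=\EE[1_{S^n}e^{Y_j}].
\end{equation}

In the variables $y_i=T_j(s_i)$, the probability $c_j^{-1}e^{Y_j}1_{S^n}d\PP$ is a $\beta=2$ ensemble on a compact interval. Its potential is analytic, with an analytic correction of order $1/n$. Its equilibrium measure $\mu_j$ is one-cut and off-critical, and its effective potential $\eta\circ g_j^{-1}$ is positive off the support. For such ensembles, \cite[Proposition 1.1]{BG} implies that
\[
\sum_i\frac1{z-y_i}-n\int\frac{d\mu_j(y)}{z-y}
\]
is bounded in $L^2$, locally uniformly for $z$ outside the interval. By Cauchy's formula, $Y_j$ is tight under this probability.

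Choose $t_0$ such that $\{Y_j>t_0\}$ has probability at most $1/2$ for all large $n$. Then $c_j\le2e^{t_0}$. Tightness now says exactly that $1_{S^n}e^{Y_j}$ is uniformly integrable under $\PP$. The same follows for $1_{S^n}e^{(Y_1+Y_2)/2}$.

\subsection*{Last step: computation of the Gaussian integral}

To a measure $\nu$ of mass zero on $[-1,1]$, associate the odd function $\chi$ given on $[0,\pi]$ by $\chi(\theta)=\sqrt2\,\pi\,\nu([\cos\theta,1])$. Its coordinates in the orthonormal basis $e_k=\sqrt{2/k}\,\sin k\theta$ are $2k^{-1/2}\int\cos(k\arccos s)\,d\nu(s)$. Moreover,
\[
\En(\nu)=\tfrac12\|\chi\|^2,\qquad
\En((T_j)_*\nu)=\tfrac12\|\chi\circ\hat T_j^{-1}\|^2=:\tfrac12\langle\chi,M_j\chi\rangle .
\]
Thus $\iint L_j\,d\nu d\nu=\frac12\langle\chi,(1-M_j)\chi\rangle$, and $1-M_j$ has a rapidly decreasing matrix. Write $\nu(F\circ T_1)=\langle\mathbf f,\chi\rangle$.

Under $\PP$, the corresponding Chebyshev statistics of $\nu_n$ converge to independent standard Gaussians $\xi_k$ \cite{Joh98}, and $\PP(S^n)\to1$. Approximate $L_j$ and $F\circ T_1$ by polynomials, uniformly on complex neighborhoods of $S^2$ and $S$. The errors are controlled by Cauchy's formula and the bound of \cite{BG}, applied to $\PP$ conditioned on $S^n$. With $\bar M=(M_1+M_2)/2$, it follows that \eqref{gauss} converges to
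\begin{equation}\label{limit}
\EE\,e^{\frac12\langle\xi,(1-\bar M)\xi\rangle+\langle\mathbf f,\xi\rangle}
=(\det\bar M)^{-1/2}e^{\frac12\langle\mathbf f,\bar M^{-1}\mathbf f\rangle}
=(\det\bar M)^{-1/2}e^{\Sigma(F)} .
\end{equation}

Let $M_o$ be the restriction to odd functions of the operator $M$ of $\hat g$. Since $\hat T_2=\hat g\circ\hat T_1$,
\[
\det M_2=\det M_1\det M_o,\qquad\det\bar M=\det M_1\det\frac{1+M_o}2 .
\]
The operator $J$ exchanges odd and even functions, and conjugates $M$ to $M^{-1}$. So the odd and even eigenvalues contribute equally to \eqref{boson}. Hence
\begin{equation}\label{detbar}
\det\bar M=\sqrt{\det M_1\det M_2}\;e^{I^L(\hat g)/24}.
\end{equation}

It remains to compute $\det M_j$. Let $G=\hat T_j^{-1}$ and $G_t=(1-t)\,\mathrm{id}+tG$. On odd functions, let $C_t\chi=\chi\circ G_t$. Then $\dot C_t=DC_t$, where
\[
D=v\,\partial_\theta,\qquad v=\dot G_t/G_t'=\sum_{k\ge1}v_k\sin k\theta .
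\]
In the basis $(e_k)$, the operator $D+D^*$ has entries $\sqrt{kl}\,v_{k+l}$. Therefore
\[
\frac d{dt}\log\det(C_t^*C_t)=\tr(D+D^*)=\sum_kk\,v_{2k}=\frac{v'(0)+v'(\pi)}4=\frac14\frac d{dt}\log\big(G_t'(0)G_t'(\pi)\big).
\]
So $\det M_j=(G'(0)G'(\pi))^{1/4}$.

For $j=1$, comparing the masses of $\mu$ and $\sigma$ near the right edge gives $G'(0)^3=\frac\pi8(b-a)^2\psi(b)$. The left edge and the case $j=2$ are identical. Hence $\det M_j=\kappa(\mu_j)^{1/12}$. Together with \eqref{affline}, \eqref{limit} and \eqref{detbar}, this proves Theorem \ref{line}.\qed

\section{Proof of Corollary \ref{star} and Corollary \ref{logcor}}

\begin{proof}[Proof of Corollary \ref{star}]
On $\TT$, put $p=\log|f|$ and $q=\log|h|$. Then $p=q\circ g$ and $\hat q(0)-\hat p(0)=\vartheta$. Up to constants, $\arg f=\theta+\tilde p$ and $\arg h=\theta-\tilde q$.

We first recall the classical area identity. By Green's formula, the region between $f(r\TT)$ and $h(r^{-1}\TT)$ has area
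\[
2\pi\Big(\vartheta-2\log r-\sum_k|k|r^{2|k|}\big(|\hat p(k)|^2+|\hat q(k)|^2\big)\Big)
\]
for the metric $|dw|/|w|$. A quasicircle has zero area, so letting $r\to1$ gives
\begin{equation}\label{area}
\|p\|^2+\|q\|^2=\vartheta .
\end{equation}

For the first claim, use $p=q\circ g$, the Cauchy--Schwarz inequality, (K4) and \eqref{area}:
\[
Z_n(0)^2\le D_n(e^{np})D_n(e^{-nq})\le e^{-n^2\vartheta+n^2\vartheta/2}.
\]

For the second claim, let $I(\nu)<\infty$. Expanding the squares with \eqref{fourier} and \eqref{area}, we find
\[
4I(\nu)=\vartheta+\|2U^\nu-p\|^2+\|2U^{g_*\nu}+q\|^2 .
\]
The first square vanishes exactly when $2\pi\nu=d\arg f$. The second vanishes exactly when $2\pi g_*\nu=d\arg h$, which is the same condition. It can be met by a probability measure if and only if $\arg f$ is nondecreasing on $\TT$, that is, if and only if $f$ is starlike.

For the third claim, $\Gamma$ is rectifiable and starlike. Hence $\mu$ has the density
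\[
\rho=\operatorname{Re}\frac{zf'}f=\Big|\frac{f'}f\Big|\cos\beta,\qquad\beta=\arg\frac{zf'}f .
\]
Here $\beta$ is the angle between the normal to $\Gamma$ and the radius. The Lipschitz condition gives $|\beta|\le\pi/2-\delta$ almost everywhere, for some $\delta>0$. So $\rho>0$ almost everywhere, and Theorem \ref{circle} applies.

If $I^L(g)=\infty$, the limit is $0$. Otherwise $\log f'$ has finite Dirichlet integral, and so does $\log(f/z)$, by \eqref{area}. Then $\log|f'/f|$ and $\beta$ belong to $H^{1/2}$. The function $\log\cos$ is Lipschitz on the range of $\beta$, so $\log\rho\in H^{1/2}$ and $\tau_n(\mu)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{logcor}]
Since $I^L$ is invariant under inversion, we may work with $g(x)=e^x$ on $[-r,r]$. Take $X=\RR$, $V(x)=x^2/2t+x/2$ and $F=0$. Up to a translation, this is the quadratic model of Claeys and Wang \cite{CW}, which is one-cut regular. Its equilibrium measure is supported on $[-r,r]$, with density $\operatorname{Im}s/\pi t$, where $s$ is the solution in the upper half-plane of
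\[
x=s+\log\frac{s+t/2}{s-t/2}.
\]
Expanding at the critical points $\pm s_0$ shows that the density is equivalent to $\pi^{-1}(ts_0)^{-1/2}\sqrt{r-|x|}$ at both edges. Hence
\[
\kappa(\mu)=\frac{r^3}{8ts_0},\qquad\kappa(g_*\mu)=\frac{\sinh^3r}{8ts_0}.
\]
On the other hand, Andr\'eief's formula and Gaussian integration give
\[
Z_n(0)=(2\pi)^{n/2}(t/n)^{n^2/2}e^{t(n^2-1)/24}\prod_{j=1}^{n-1}j!\,.
\]
The constant term of $\log Z_n(0)$ is thus $\zeta'(-1)-t/24$. By Theorem \ref{line},
\[
I^L(\hat g)+\log\kappa(\mu)+\log\kappa(g_*\mu)=2t,
\]
which is the stated formula.
\end{proof}

\section{Perspectives}

Theorem \ref{line} assumes analyticity near the support. In view of Theorem \ref{circle}, we expect that the Weil--Petersson condition on $g$ suffices away from the edges. We have not proved this.

The square triangular matrices of \cite{Che} have a hard edge at the origin, and are not covered by Theorem \ref{line}. For $g(x)=x^\theta$ with $\theta\ne1$, the double of $g|_{[0,b]}$ has a power singularity and infinite Loewner energy. It would be interesting to define a renormalized energy for such weldings, in the spirit of the work on corners in \cite{JV}.

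Finally, \cite{But} suggests interactions of the form $\prod_k\prod_{i<j}|f_k(x_i)-f_k(x_j)|^{\beta_k}$. Our fourth step uses the determinantal structure and does not extend to them. The optimal regularity of the $f_k$ for these models remains open.

\end{document}
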